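# Sharp First-Order Conditions in Pessimistic Bilevel Programming with a Convex Lower Level under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush-Kuhn-Tucker (KKT) approach of Dempe, Mordukhovich and Zemkoho gives necessary optimality conditions for pessimistic bilevel programs with a convex lower level. The qualification conditions in their theorems force the follower's reaction to be locally unique. We determine what can be proved without this uniqueness when the lower-level LICQ and the MPEC-LICQ hold. Given the derivatives up to order two of the follower's data at an extreme reaction, we describe exactly which gradients of the leader's objective occur at local optimal solutions. The answer depends on the subspace $W$ annihilated by the $y$-gradients and $y$-Hessians of the follower's objective and active constraints. For analytic followers, and for smooth ones with $W=\{0\}$, it is a multiplier rule with a new sign pattern. For $C^\infty$ followers with $W\ne\{0\}$, no restriction on the leader's gradient in $x$ is possible, even if the reaction at the solution is unique. C-stationarity already fails for convex quadratic data, however many multipliers are combined.

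**Keywords:** pessimistic bilevel programs; optimality conditions; qualification conditions; C-stationarity; counterexamples

**Mathematics Subject Classification:** 90C30; 90C31; 90C33; 90C46

## 1 Introduction

In a pessimistic bilevel program the leader solves

$$(P_p)\qquad \min_{x\in X}\ \varphi_p(x):=\sup_y\{F(x,y)\mid y\in S(x)\},\qquad X:=\{x\in\mathbb R^n\mid G(x)\le0\},$$

where the set of the follower's reactions is

$$S(x):=\arg\min_{y\in\mathbb R^m}\{f(x,y)\mid g_i(x,y)\le0,\ i=1,\dots,p\}.$$

The optimistic value $\varphi_o$ is defined with an infimum in place of the supremum. We write $S_p(x)$ for the set of worst reactions, that is, the maximizers of $F(x,\cdot)$ over $S(x)$.

Dempe, Mordukhovich and Zemkoho [6, Section 4] derived M-, C- and S-type stationarity conditions for $(P_p)$ from the follower's KKT system. The underlying reformulation is studied in [1], and their stationarity concepts are the targets of the algorithms in [2, 3, 5]. Their theorems use two qualification conditions. The first, $(A_1)$, is a regularity property of the KKT system in all variables. The second, $(A_2)$, serves to make $\varphi_p$ Lipschitz continuous. Together they imply that $S$ is single-valued near the solution, so that $\varphi_p=\varphi_o$ there (Proposition 2.4).

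Two recent papers treat nonunique reactions when $F(x,\cdot)$ is concave. Stein and Zemkoho [13] derive optimality conditions through Wolfe duality for the inner maximization. Cao, Zeng, Zeng and Zhang [5] obtain C-stationarity for the limits of a smoothing scheme, assuming among other things inner semicontinuity of $S$ and a uniform error bound.

We drop $(A_2)$, assume neither concavity nor an error bound, and ask for the strongest condition that remains necessary. As in the theorem of Gould and Tolle [8], sharpness is established by listing all gradients of objectives for which the point is optimal. We fix the derivatives up to order two of $f$ and the active $g_i$ at $(\bar x,\bar y)$. These contain all the lower-level information that enters the pointwise conditions of [6, Section 4]. Put

$$W:=\{e\in\mathbb R^m\mid \nabla_yh(\bar x,\bar y)^\top e=0,\ \nabla^2_{yy}h(\bar x,\bar y)e=0\ \text{ for } h=f \text{ and all active } h=g_i\}.$$

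Under the lower-level LICQ and the MPEC-LICQ, Theorem 4.4 shows that the possible values of $\nabla F(\bar x,\bar y)$ at a local optimal solution $\bar x$ are exactly the following.

| Convex follower | $S(\bar x)=\{\bar y\}$ | $\bar y\in S_p(\bar x)$ is extreme in $S(\bar x)$ |
|---|---|---|
| analytic, or $C^\infty$ with $W=\{0\}$ | $P(\theta_0)$ | $P(\theta_1)$ |
| $C^\infty$ with $\dim W=1$ | $\mathbb R^n\times W^\perp$ | $\mathbb R^n\times\mathbb R^m$ |
| $C^\infty$ with $\dim W\ge2$ | $\mathbb R^n\times\mathbb R^m$ | $\mathbb R^n\times\mathbb R^m$ |

Here $\theta_0\subset\theta_1$ are explicit sets of biactive indices. The set $P(T)$ is described by the usual multiplier equations and two sign rules: every biactive multiplier $\nabla_yg_i^\top\gamma$ is nonnegative, and at most $\dim W$ of the biactive multipliers $\beta_i$ with $i\notin T$ are negative.

The first row is thus a new necessary condition together with a proof that it cannot be strengthened. The other rows are a lower bound. When $W\neq\{0\}$, no qualification condition on derivatives up to order two can restrict $\nabla_xF$ for smooth followers, although the full multiplier rule holds for analytic followers with the same derivatives.

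Section 2 collects the tools. Section 3 proves the necessary conditions, and Section 4 constructs the programs that attain them. Section 5 draws the consequences for C-, M- and S-stationarity, and Section 6 concludes.

Throughout, $F$ and $G$ are $C^1$, $f$ and $g$ are $C^2$, and $f(x,\cdot)$, $g_i(x,\cdot)$ are convex for every $x\in X$. We call the lower level *analytic* if these convex functions are real analytic on $\mathbb R^m$ for every $x\in X$. We put $\sup\emptyset=-\infty$. Statement numbers in [6] refer to the preprint.

## 2 Tools and Qualification Conditions

Let $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$ and

$$S^h(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}.$$

For $x\in X$, convexity shows that $(y,u)\in S^h(x)$ implies $y\in S(x)$. Fix $\bar x\in X$ and $(\bar y,\bar u)\in S^h(\bar x)$. Functions and derivatives without arguments are evaluated at this point. We use the index sets

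$$\eta:=\{i\mid g_i<0\},\quad \theta:=\{i\mid g_i=0=\bar u_i\},\quad \nu:=\{i\mid\bar u_i>0\},\quad I:=\theta\cup\nu,\quad I_G:=\{j\mid G_j=0\}.$$

Write $g_0:=f$, $a_j:=\nabla_yg_j$ and $H_j:=\nabla^2_{yy}g_j$. The matrices $H_j$ and $Q:=\nabla_y\mathcal L=H_0+\sum_{j\in\nu}\bar u_jH_j$ are positive semidefinite. For $\nu\subset J\subset I$ let

$$W(J):=\{e\mid a_j^\top e=0,\ H_je=0\ \text{ for all } j\in\{0\}\cup J\}.$$

The equation $a_0^\top e=0$ follows from the others because $\mathcal L=0$. Set $W:=W(I)$, $W_i:=W(I\setminus\{i\})$ for $i\in\theta$, and

$$\theta_1:=\{i\in\theta\mid W_i\ne W\},\qquad \theta_0:=\{i\in\theta\mid W_i\cap a_i^\perp\ne W\}.$$

Since $W\subset W_i\cap a_i^\perp$, we have $\theta_0\subset\theta_1$.

A *multiplier* for $v=(v_x,v_y)\in\mathbb R^n\times\mathbb R^m$ is a triple $(\alpha,\beta,\gamma)$ with $\alpha\ge0$ such that

$$v_x+\nabla G^\top\alpha+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0,\tag{2.1}$$

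$$v_y+\nabla_yg^\top\beta+Q\gamma=0,\qquad \beta_\eta=0,\qquad a_i^\top\gamma=0\ \ (i\in\nu),\tag{2.2}$$

$$\alpha_j=0\ \ (j\notin I_G).\tag{2.3}$$

For $T\subset\theta$, let $P(T)$ be the set of all $v$ having a multiplier with

$$a_i^\top\gamma\ge0\ \ (i\in\theta)\qquad\text{and}\qquad\#\{i\in\theta\setminus T\mid\beta_i<0\}\le\dim W.\tag{2.4}$$

The *lower-level LICQ* means that the $a_i$, $i\in I$, are linearly independent. It implies Slater's condition at $\bar x$. It also allows us to define, near $(\bar x,\bar y)$,

$$\hat u_\eta(x,y):=0,\qquad \hat u_I(x,y):=-(AA^\top)^{-1}A\,\nabla_yf(x,y),\quad\text{where } A:=\nabla_yg_I(x,y).\tag{2.5}$$

This continuous map gives the unique Lagrange multiplier at every point of $\operatorname{gph}S$ near $(\bar x,\bar y)$.

The *MPEC-LICQ* means that the map

$$\Psi(x,y,u):=\big(\mathcal L(x,y,u),\ g_I(x,y),\ u_{\theta\cup\eta},\ G_{I_G}(x)\big)$$

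has a surjective derivative at $(\bar x,\bar y,\bar u)$. Equivalently, the linear system (2.1)–(2.3) with $v=0$ has only the zero solution. Multipliers are then unique. This condition implies the upper-level regularity and the conditions $(A_1^m)$, $(A_1^c)$, $(A_1^s)$ of [6]. It requires no curvature of the follower's problem. For instance, it follows from the lower-level LICQ if $I_G=\emptyset$, $f=f_0(y)-x^\top y$, and $g$ does not depend on $x$.

The first lemma is a variant of Mangasarian's description of convex solution sets [9].

**Lemma 2.1 (functions that are constant on reaction sets).** *Let $x\in X$ and $(y,u)\in S^h(x)$, and let $j=0$ or $u_j>0$. Then $g_j(x,\cdot)$ and $\nabla_yg_j(x,\cdot)$ are constant on $S(x)$. If $y+d\in S(x)$, then $\nabla_yg_j(x,y)^\top d=0$ and $\nabla^2_{yy}g_j(x,y)d=0$.*

*Proof.* The point $y$ minimizes the Lagrangian. For $y'\in S(x)$ this gives $f(x,y')=f(x,y)\le f(x,y')+u^\top g(x,y')$, so $g_j(x,y')=0$ whenever $u_j>0$. Hence $g_j(x,\cdot)$ is constant on the convex set $S(x)$.

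Its first and second derivatives in direction $d$ therefore vanish along $[y,y+d]$. The Hessian is positive semidefinite, so it annihilates $d$ along this segment, and the gradient is constant there. □

A set $J$ with $\nu\subset J\subset I$ is called *rigid* if $S(x)=\{y\}$ whenever $x\in X$, $(x,y)$ is near $(\bar x,\bar y)$, and $(y,u)\in S^h(x)$ for some $u$ with $u_J>0$. Put

$$V(J):=\{e\mid t\mapsto g_j(\bar x,\bar y+te)\text{ is constant on }\mathbb R\text{ for all }j\in\{0\}\cup J\}\subset W(J).$$

A finite convex function that is constant on one line is bounded above, and hence constant, on each parallel line. Its directions of constancy therefore form a subspace. Analyticity will be used only through faithful convexity in the sense of Rockafellar [11].

**Lemma 2.2 (criteria for rigidity).** *The set $J$ is rigid if $W(J)=\{0\}$, or if the lower level is analytic and $V(J)=\{0\}$.*

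*Proof.* Suppose that $J$ is not rigid. Then there are $(x_k,y_k)\to(\bar x,\bar y)$ as in the definition, unit vectors $d_k\to e$, and $t_k>0$ with $y_k+t_kd_k\in S(x_k)$. Lemma 2.1 and continuity give $e\in W(J)$.

In the analytic case, for $j\in\{0\}\cup J$ the function $t\mapsto g_j(x_k,y_k+td_k)$ is constant on $[0,t_k]$ and hence on $\mathbb R$. Letting $k\to\infty$ for each fixed $t$ gives $e\in V(J)$. □

We also need a standard stability property.

**Lemma 2.3 (stability of compact reaction sets).** *Let $S(\bar x)$ be compact, and let Slater's condition hold at $\bar x$. Then for every $\varepsilon>0$ we have $\emptyset\ne S(x)\subset S(\bar x)+\varepsilon\mathbb B$ for all $x\in X$ near $\bar x$, where $\mathbb B$ is the closed unit ball.*

*Proof.* Let $U:=S(\bar x)+\varepsilon\mathbb B$. Choose $c>f(\bar x,\bar y)$ such that $f(\bar x,\cdot)>c$ at all feasible boundary points of $U$. Choose a Slater point $y^\circ\in\operatorname{int}U$ with $f(\bar x,y^\circ)<c$. By compactness, both properties persist for $x$ near $\bar x$. The closed convex set of feasible points with $f(x,\cdot)\le c$ then contains $y^\circ$ and misses the boundary of $U$. It is therefore a nonempty compact subset of $U$. □

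We now recall the conditions of [6]. Consider the solutions $(\beta,\gamma)$ of (2.2) with $v_y=0$ that satisfy, for all $i\in\theta$,

$$\text{(c)}\ \ \beta_i\,a_i^\top\gamma\ge0,\qquad\text{respectively}\qquad\text{(m)}\ \ (\beta_i>0\wedge a_i^\top\gamma>0)\ \vee\ \beta_i\,a_i^\top\gamma=0.$$

For $\star\in\{c,m\}$, condition $(A_2^\star)$ says that all these solutions satisfy $\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0$. Condition $(A_1^\star)$ says that only the zero solution does.

The next statement is the convex case of known descriptions of strong regularity [7, 10]. We include its short proof.

**Proposition 2.4 (the two conditions force uniqueness).** *Each of $(A_1^m)\wedge(A_2^m)$ and $(A_1^c)\wedge(A_2^c)$ is equivalent to the following: the lower-level LICQ holds, and $Q$ is positive definite on $\{d\mid a_i^\top d=0,\ i\in\nu\}$. In this case $W=\{0\}$, $\theta_1=\emptyset$, and $S(x)$ is a singleton for all $x\in X$ near $\bar x$.*

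*Proof.* Each conjunction says that the corresponding system has only the zero solution. Pairs of the form $(\beta,0)$ or $(0,\gamma)$ satisfy both sign rules. Pairs of the first form give the LICQ, and those of the second give the definiteness.

Conversely, multiplying the equation in (2.2) by $\gamma$ gives $\gamma^\top Q\gamma+\sum_{i\in\theta}\beta_ia_i^\top\gamma=0$. All terms are nonnegative, so $\gamma=0$, and then $\beta=0$.

The definiteness gives $W(\nu)=\{0\}$. Thus $W=\{0\}$, $\theta_1=\emptyset$, the set $\nu$ is rigid, and $S(\bar x)=\{\bar y\}$. By Lemma 2.3 and (2.5), each nearby $S(x)$ contains a point near $\bar y$ whose multiplier is positive on $\nu$. Rigidity makes it the only point. □

The hypotheses of each of Theorems 4.1–4.7 in [6] imply one of these two conjunctions.

## 3 Necessary Optimality Conditions without Uniqueness

Under the MPEC-LICQ, strong stationarity is classically obtained by minimizing over all branches of the complementarity system [12]. In the pessimistic problem we use the branches on which the reaction is unique. Write $\zeta=(x,y,u)$ and $\bar\zeta=(\bar x,\bar y,\bar u)$, and regard $F$ as a function of $\zeta$.

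**Lemma 3.1 (multipliers from rigid branches).** *Let $\bar x$ be a local optimal solution of $(P_p)$, let the MPEC-LICQ hold, and let $I$ be rigid. Then $\bar y\in S_p(\bar x)$, and $\nabla F(\bar x,\bar y)$ has a multiplier with $a_i^\top\gamma\ge0$ for all $i\in\theta$. Moreover, $\beta_i\ge0$ for each $i\in\theta$ such that $I\setminus\{i\}$ is rigid.*

*Proof.* Complete the components of $\Psi$ to $C^1$ local coordinates centered at $\bar\zeta$. For $\nu\subset J\subset I$, let $B_J$ be the set of $\zeta$ near $\bar\zeta$ at which

$$\mathcal L=0,\quad G_{I_G}\le0,\quad g_J=0,\quad g_{I\setminus J}\le0,\quad u_{\theta\cap J}>0,\quad u_i=0\ \ (i\notin J).$$

Its points satisfy $x\in X$, $(y,u)\in S^h(x)$ and $u_J>0$. If $J$ is rigid, then on $B_J$ we have

$$F(x,y)=\varphi_p(x)\ge\varphi_p(\bar x)\ge F(\bar x,\bar y).$$

In the new coordinates, the closure of $B_J$ is locally a product of lines, closed half-lines and points, and it contains $\bar\zeta$. Hence $F(\bar x,\bar y)=\varphi_p(\bar x)$, and $\bar\zeta$ minimizes $F$ locally on this closure.

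Take $J=I$. The partial derivatives of $F$ with respect to the added coordinates vanish. With all gradients taken in $\zeta$, this gives

$$\nabla F=-\sum_{j\in I_G}\alpha_j\nabla G_j-\sum_{i\in I}\beta_i\nabla g_i-\nabla\mathcal L^\top\gamma+\sum_{i\in\theta\cup\eta}\mu_i\nabla u_i.$$

The half-lines give $\alpha\ge0$ and $\mu_\theta\ge0$. The $u$-components of the equation give $a_i^\top\gamma=0$ on $\nu$ and $a_i^\top\gamma=\mu_i$ on $\theta$. After extending $\alpha$ and $\beta$ by zeros, the remaining components are the equations in (2.1) and (2.2).

If $I\setminus\{i\}$ is rigid, its branch allows the coordinate $g_i$ to decrease, and so $\beta_i\ge0$. □

A nonrigid branch still carries information when its reaction sets lie along a single curve.

**Lemma 3.2 (one degenerate direction).** *Let $\bar x$ be a local optimal solution of $(P_p)$ with $S(\bar x)=\{\bar y\}$, and let the MPEC-LICQ hold. Suppose that $\nu\subset J\subset I$, that $W(J)=\mathbb Re$ with $e\ne0$, and that $a_i^\top e<0$ for all $i\in I\setminus J$. Then $\nabla_yF(\bar x,\bar y)^\top e\ge0$.*

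*Proof.* By the MPEC-LICQ, the equations

$$\mathcal L=0,\quad g_J=0,\quad G_{I_G}=0,\quad u_i=\|x-\bar x\|^2\ \ (i\in\theta\cap J),\quad u_i=0\ \ (i\notin J)\tag{3.1}$$

define a $C^1$ manifold near $\bar\zeta$. Denote its tangent space at $\bar\zeta$ by $\mathcal T$, and consider the $C^1$ map

$$\Theta(\zeta):=\big(x,\ u,\ (\nabla_yg_j(x,y))_{j\in\{0\}\cup J}\big).$$

The kernel of $\nabla\Theta(\bar\zeta)$ on $\mathcal T$ is $\{0\}\times W(J)\times\{0\}$, which is a line. Select $\dim\mathcal T-1$ components of $\Theta$ whose derivatives are independent on $\mathcal T$, and fix them at their values at $\bar\zeta$. Together with (3.1), these equations define in some neighborhood $O$ of $\bar\zeta$ an embedded $C^1$ arc $\{\zeta(t)\mid|t|<\tau\}$ with $\zeta(0)=\bar\zeta$ and $\zeta'(0)=(0,e,0)$.

Assume that $\nabla_yF^\top e<0$. After shrinking $O$ and $\tau$, we have for $0<t<\tau$

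$$x(t)\in X,\qquad(y(t),u(t))\in S^h(x(t)),\qquad u_\nu(t)>0,\qquad y(t)\ne\bar y,\qquad F(\zeta(t))<F(\bar\zeta).$$

Feasibility of the constraints in $I\setminus J$ uses $a_i^\top e<0$. Since $S(\bar x)=\{\bar y\}$, it follows that $x(t)\ne\bar x$, and hence $u_J(t)>0$.

Let $\Phi_t:=\{x(t)\}\times S(x(t))\times\{u(t)\}$. By Lemma 2.1, every point of $\Phi_t$ satisfies (3.1) and has the same value of $\Theta$ as $\zeta(t)$.

The diameter of $\Phi_t$ tends to $0$ as $t\downarrow0$. Otherwise, convexity would give $t_k\downarrow0$ and points of $S(x(t_k))$ at a fixed positive distance from $y(t_k)$. A cluster point would be feasible at $\bar x$, have value $f(\bar x,\bar y)$, and differ from $\bar y$.

For small $t>0$, the set $\Phi_t$ is therefore a compact connected subset of the arc. It contains $\zeta(t)$ but not $\bar\zeta$, so it consists of points $\zeta(t')$ with $t'>0$. Thus $\varphi_p(x(t))<F(\bar\zeta)=\varphi_p(\bar x)$, a contradiction. □

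The next theorem needs no semicontinuity assumption and does not use the lower-level LICQ.

**Theorem 3.3 (necessary conditions at extreme reactions).** *Let $\bar x$ be a local optimal solution of $(P_p)$, and let the MPEC-LICQ hold at $(\bar x,\bar y,\bar u)$, where $(\bar y,\bar u)\in S^h(\bar x)$.*

(i) *Suppose that $W=\{0\}$, or that the lower level is analytic and $\bar y$ is an extreme point of $S(\bar x)$. Then $\bar y\in S_p(\bar x)$ and $\nabla F(\bar x,\bar y)\in P(\theta_1)$. If in addition $S(\bar x)=\{\bar y\}$, then $\nabla F(\bar x,\bar y)\in P(\theta_0)$.*

(ii) *If $\dim W=1$ and $S(\bar x)=\{\bar y\}$, then $\nabla_yF(\bar x,\bar y)\in W^\perp$.*

*Proof.* Assertion (ii) is Lemma 3.2 with $J=I$, applied to both orientations of $W$.

For (i), suppose first that $W=\{0\}$. By Lemma 2.2, $I$ is rigid, and so is $I\setminus\{i\}$ for each $i\in\theta\setminus\theta_1$. Lemma 3.1 gives $\bar y\in S_p(\bar x)$ and $\nabla F\in P(\theta_1)$.

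Now let $S(\bar x)=\{\bar y\}$ and $i\in\theta_1\setminus\theta_0$. Then $W_i\ne\{0\}=W_i\cap a_i^\perp$, so $W_i=\mathbb Re$ with $a_i^\top e<0$. Multiplying (2.2) by $e$ gives $\nabla_yF^\top e+\beta_ia_i^\top e=0$. Lemma 3.2 with $J=I\setminus\{i\}$ yields $\beta_i\ge0$. Hence $\nabla F\in P(\theta_0)$.

Suppose next that the lower level is analytic and $\bar y$ is extreme. If $e\in V(I)$, then $\bar y\pm te\in S(\bar x)$ for small $t$. Hence $V(I)=\{0\}$, the set $I$ is rigid, and Lemma 3.1 applies. Let $N:=\{i\in\theta\mid\beta_i<0\}$. For $i\in N$ the set $I\setminus\{i\}$ is not rigid, so we can choose

$$0\ne e_i\in V(I\setminus\{i\})\subset W_i.$$

These vectors are linearly independent. Indeed, every $e_i$ with $i\ne k$ is a direction of constancy of $g_k(\bar x,\cdot)$. If $e_k$ were a linear combination of them, it would belong to $V(I)$.

For $i\in N\setminus\theta_1$ we have $e_i\in W_i=W$. Thus $\#(N\setminus\theta_1)\le\dim W$.

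If $S(\bar x)=\{\bar y\}$, then $a_i^\top e_i=0$ for all $i\in N$. Otherwise $\bar y+te_i$ would be a reaction for small $t$ of a suitable sign. So $e_i\in W_i\cap a_i^\perp=W$ for $i\in N\setminus\theta_0$, and $\#(N\setminus\theta_0)\le\dim W$. □

## 4 Programs Attaining the Necessary Conditions

In this section the lower-level LICQ is assumed, and the origin is placed so that $(\bar x,\bar y)=(0,0)$. The function $G$ is kept fixed.

A *realization* is a $C^2$ lower level $(\tilde f,\tilde g)$, convex in $y$ for all $x$, such that:

- for $j\in\{0\}\cup I$, the function $\tilde g_j$ (with $\tilde g_0:=\tilde f$) has the same second-order Taylor polynomial $q_j(x,y)$ at the origin as $g_j$;
- $\tilde g_i(0,0)<0$ for $i\in\eta$.

All realizations have the same $\bar u$, index sets, spaces $W(J)$ and multiplier system. They also satisfy the same qualification conditions from Section 2. Below, $S$ and $\varphi_p$ refer to the realization being constructed, and we always take $\tilde g_i\equiv-1$ for $i\in\eta$. Each construction will achieve

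$$\varphi_p(0)=F(0,0)=0,\qquad\varphi_p(x)\ge\|x\|^2\quad\text{for all }x\in X\text{ near }0.\tag{4.1}$$

### 4.1 A Change of the Follower's Variable

Let $e_l$, $l\in N$, be finitely many linearly independent vectors in $\mathbb R^m$. Decompose $w\in\mathbb R^m$ as

$$w=\sum_{l\in N}s_le_l+z,\qquad z\perp e_l\ \ (l\in N),$$

and let $\sigma_l$ be the linear functional $w\mapsto s_l$. Put $C_j:=\nabla_x(\nabla_yg_j)\in\mathbb R^{m\times n}$. By the LICQ there are matrices $D_l\in\mathbb R^{m\times n}$ with $a_j^\top D_l=e_l^\top C_j$ for all $j\in I$. Define

$$w(x,y):=y+\sum_l\sigma_l(y)D_lx,\qquad p_j(x,w):=q_j(x,w)-\sum_l\sigma_l(w)\,a_j^\top D_lx\quad(j\in\{0\}\cup I).$$

**Lemma 4.1 (removal of mixed terms).** *Let the functions $h_j(x,w)$ be $C^\infty$, convex in $w$, and $O(\|(x,w)\|^3)$ at the origin. Then $\tilde g_j(x,y):=(p_j+h_j)(x,w(x,y))$, $j\in\{0\}\cup I$, defines a realization. If $a_j^\top e_l=0$ and $H_je_l=0$, then*

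$$\frac{\partial p_j}{\partial s_l}=0\ \text{ when } j\in I,\qquad\frac{\partial p_j}{\partial s_l}=c_l^\top x\ \text{ when } j=0,$$

*where $c_l\in\mathbb R^n$ is a constant vector.*

*Proof.* Each $p_j$ is convex in $w$, and $w(x,\cdot)$ is linear. This gives convexity in $y$. Up to terms of order three,

$$q_j(x,w(x,y))=q_j(x,y)+\sum_l\sigma_l(y)\,a_j^\top D_lx,$$

and the correction in $p_j$ cancels the sum to the same order. Finally,

$$\partial p_j/\partial s_l=a_j^\top e_l+e_l^\top H_jw+(e_l^\top C_j-a_j^\top D_l)x,$$

which gives the last assertion. □

We have $w(0,y)=y$, and $w(x,\cdot)$ is invertible for small $x$. We may therefore solve the follower's problem in the variables $(s,z)$.

Since $a_0+\sum_{j\in\nu}\bar u_ja_j=0$, we also have $p_0(0,w)+\sum_{j\in\nu}\bar u_jp_j(0,w)=f(0,0)+\frac12w^\top Qw$. Consequently, if $h_j=0$ for all $j\in\nu$, then

$$\tilde f(0,w)\ge f(0,0)+h_0(0,w)\quad\text{for every } w \text{ feasible at } x=0.\tag{4.2}$$

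### 4.2 Polynomial Followers

To produce a negative $\beta_i$, we give the follower a direction in which constraint $i$ can always be made active at no cost. The pessimistic leader then gains nothing from slack in that constraint.

**Theorem 4.2 (every admissible sign pattern occurs).** *Let the lower-level LICQ hold, and let $v\in P(\theta_1)$. Then there are a polynomial realization and a $C^1$ function $F$ with $\nabla F(0,0)=v$ such that* (4.1) *holds and $0$ is an extreme point of the compact set $S(0)$. If $v\in P(\theta_0)$, one can also achieve $S(0)=\{0\}$.*

*Proof.* Let $T=\theta_1$ and $E_i=W_i$ for the first assertion. Let $T=\theta_0$ and $E_i=W_i\cap a_i^\perp$ for the second. Take a multiplier for $v$ satisfying (2.4), and put $N:=\{i\in\theta\mid\beta_i<0\}$.

*Directions.* For $i\in N\cap T$ choose $e_i\in E_i\setminus W$. For $i\in N\setminus T$ choose linearly independent $e_i\in W$, as (2.4) permits. For $k\in N\cap T$, the map $e\mapsto(a_k^\top e,H_ke)$ annihilates every $e_i$ with $i\ne k$ but not $e_k$. Hence all the $e_i$, $i\in N$, are linearly independent.

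*The follower.* Apply Lemma 4.1 with

$$h_0:=\|z\|^4,\qquad h_i:=s_i^4\ \ (i\in N),\qquad h_j:=0\ \ (j\in I\setminus N).$$

Since $e_i\in W_i$, the variable $s_i$ occurs only in $\tilde g_i$ and in the term $s_ic_i^\top x$ of $\tilde f$.

By (4.2), all points of $S(0)$ have $z=0$. For $x=0$ and $z=0$ we have $\tilde f=f(0,0)$, $\tilde g_j=0$ for $j\in I\setminus N$, and

$$\tilde g_i=(a_i^\top e_i)s_i+\tfrac12(e_i^\top H_ie_i)s_i^2+s_i^4\qquad(i\in N).$$

In the coordinates $s$, the set $S(0)$ is thus a product of compact intervals, each having $0$ as an endpoint. So $0$ is an extreme point. If $T=\theta_0$, then all $a_i^\top e_i$ vanish and $S(0)=\{0\}$. By Lemma 2.3, $S(x)$ is nonempty and compact for small $x$.

We claim that

$$\text{for small } x, \text{ some point of } S(x) \text{ satisfies } \tilde g_N=0.\tag{4.3}$$

Suppose that $\tilde g_i<0$ at a reaction, where $i\in N$. Then $s_i$ can move in both directions, so $c_i^\top x=0$. Increase $s_i$ until $\tilde g_i=0$, which happens because of the term $s_i^4$. Neither the objective nor any other constraint changes. Doing this for each $i\in N$ proves (4.3).

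*The leader.* Let $\tilde{\mathcal L}$ and $\hat u$ be the Lagrangian gradient and the map (2.5) of the realization. Choose an open neighborhood $O$ of the origin on which $\hat u$ is defined and $\hat u_\nu>0$. The map $\hat u$ is smooth on $O$. There we put

$$F_0(x,y):=-\alpha^\top G(x)-\beta^\top\tilde g(x,y)-\gamma^\top\tilde{\mathcal L}(x,y,\hat u(x,y))+\sum_{i\in\theta}(a_i^\top\gamma)\,\hat u_i(x,y).$$

In $\nabla F_0(0,0)$ the terms containing $\nabla\hat u$ cancel, because $a_i^\top\gamma=0$ on $\nu$ and $\hat u_\eta=0$. Hence (2.1) and (2.2) give $\nabla F_0(0,0)=v$.

Let $\chi\ge0$ be smooth, compactly supported in $O$, and equal to $1$ near the origin. Set $F:=\chi F_0+\|x\|^2$. On $O\cap\operatorname{gph}S$ we have

$$F_0=-\alpha^\top G(x)+\sum_{i\in\theta}\big[\beta_i(-\tilde g_i)+(a_i^\top\gamma)\,\hat u_i\big].$$

If $x\in X$ and $\tilde g_N=0$, every term is nonnegative. By (4.3), $\varphi_p(x)\ge\|x\|^2$ for small $x\in X$.

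At the points of $O\cap(\{0\}\times S(0))$ we have $\hat u=\bar u$ by Lemma 2.1, and $\tilde g_{I\setminus N}=0$. So $F_0=\sum_{i\in N}\beta_i(-\tilde g_i)\le0$ there, with equality at the origin. This proves (4.1). □

### 4.3 Smooth Followers

A smooth convex function can be flat on a short interval without being flat on a line. We use this to keep some reaction at a distance from $\bar y$ much larger than $\|x\|^{1/2}$. Quadratic terms of $F$ then dominate the term $v_x^\top x$.

**Theorem 4.3 (loss of first-order information).** *Let the lower-level LICQ hold and $W\ne\{0\}$. For every $v\in\mathbb R^n\times\mathbb R^m$ there are a $C^\infty$ realization and a $C^\infty$ function $F$ with $\nabla F(0,0)=v$ such that* (4.1) *holds and $0$ is an extreme point of the compact set $S(0)$. If $v_y$ is orthogonal to some nonzero vector of $W$, one can also achieve $S(0)=\{0\}$, with $F$ a polynomial.*

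*Proof.* Choose a unit vector $e\in W$ with $v_y^\top e=0$ if possible, and with $v_y^\top e>0$ otherwise. Apply Lemma 4.1 to this single vector, so that $w=se+z$, and take $h_j=0$ for $j\in I$. The constraints do not depend on $s$, and $p_0$ depends on $s$ only through a term $s\,c^\top x$. Put

$$\rho:=(\|x\|^2+\|z\|^2)^2,\qquad\omega(t):=\int_0^te^{-1/\tau}\,d\tau\ \ (t>0),\qquad\omega(t):=0\ \ (t\le0).$$

The function $\omega$ is convex and $C^\infty$, with $0\le\omega'\le1$. Hence $(r,\rho)\mapsto\rho+\omega(r-\rho)$ is convex and nondecreasing in each argument. Note also that

$$s^{10}\ge\rho\quad\Longrightarrow\quad|v_x^\top x+v_y^\top z|\le\|v\|\,|s|^{5/2}.\tag{4.4}$$

*Case $v_y^\top e=0$.* Take

$$h_0:=\rho+\omega(s^{10}-\rho),\qquad F:=v_x^\top x+v_y^\top w+s^2+\|x\|^2,\qquad w=w(x,y).$$

The function $h_0$ is smooth, convex in $w$, and vanishes to order four at the origin. The function $F$ is a polynomial with gradient $v$ there. Since $h_0(0,w)>0$ for $w\ne0$, inequality (4.2) gives $S(0)=\{0\}$. By Lemma 2.3, $S(x)$ is nonempty for small $x$ and shrinks to $\{0\}$ as $x\to0$.

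If a reaction has $s^{10}<\rho$, then $\tilde f$ is affine in $s$ near it, and so $c^\top x=0$. Replacing $s$ by $\rho^{1/10}$ then gives another reaction. Thus some reaction always satisfies $s^{10}\ge\rho$. At that reaction, (4.4) gives

$$F\ge s^2-\|v\|\,|s|^{5/2}+\|x\|^2\ge\|x\|^2$$

when $x$ is small. This proves (4.1).

*Case $v_y^\top e>0$.* Let $s_+:=\max\{s,0\}$. Take

$$h_0:=\rho+\omega(s_+^{10}-\rho)+\omega(-1-s),\qquad F:=\chi(s)\,(v_x^\top x+v_y^\top w)+\|x\|^2,$$

where $\chi\ge0$ is smooth, $\chi(0)=1$, and $\chi=0$ on $(-\infty,-1]$. Again $h_0$ is convex in $w$ and vanishes to order four. It is $C^\infty$ because its middle term is zero for $s\le0$, while all derivatives of $\omega(s^{10}-\rho)$ vanish on $\{s=0\}$.

By (4.2), $S(0)=\{se\mid-1\le s\le0\}$. On this set $F(0,\cdot)\le0=F(0,0)$.

As before, for small $x$ some reaction satisfies $s\le-1$ or $s\ge\rho^{1/10}$. In the first case $F=\|x\|^2$. In the second, $s$ is small by Lemma 2.3, and (4.4) gives

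$$v_x^\top x+v_y^\top w\ge(v_y^\top e)\,s-\|v\|s^{5/2}\ge0.$$

This proves (4.1). □

Whenever $S(0)=\{0\}$ in Theorems 4.2 and 4.3, Lemma 2.3 and (2.5) show that worst reactions exist for small $x$. Together with their multipliers they converge to $(\bar y,\bar u)$ as $x\to0$. These programs therefore satisfy the inner semicontinuity and inner semicompactness assumptions of [6, Section 4].

### 4.4 The Exact First-Order Conditions

For a class $\mathcal C$ of realizations, let $\Gamma_{\rm ext}(\mathcal C)$ be the set of all gradients $\nabla F(\bar x,\bar y)$ of $C^1$ functions $F$ with the following property. For some realization in $\mathcal C$, the point $\bar x$ is a local optimal solution of $(P_p)$, and $\bar y\in S_p(\bar x)$ is an extreme point of $S(\bar x)$. Define $\Gamma_{\rm uni}(\mathcal C)$ in the same way, with the additional requirement $S(\bar x)=\{\bar y\}$.

A condition on $\nabla F(\bar x,\bar y)$ is necessary throughout one of these settings exactly when it holds on the corresponding set.

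**Theorem 4.4 (strongest first-order conditions).** *Let the lower-level LICQ and the MPEC-LICQ hold.*

(i) *If $\mathcal C$ is the class of analytic realizations or the class of polynomial realizations, then $\Gamma_{\rm uni}(\mathcal C)=P(\theta_0)$ and $\Gamma_{\rm ext}(\mathcal C)=P(\theta_1)$.*

(ii) *If $\mathcal C$ is the class of $C^k$ realizations, $2\le k\le\infty$, then*

$$\Gamma_{\rm uni}(\mathcal C)=\begin{cases}P(\theta_0),&\dim W=0,\\ \mathbb R^n\times W^\perp,&\dim W=1,\\ \mathbb R^n\times\mathbb R^m,&\dim W\ge2,\end{cases}\qquad\Gamma_{\rm ext}(\mathcal C)=\begin{cases}P(\theta_1),&\dim W=0,\\ \mathbb R^n\times\mathbb R^m,&\dim W\ge1.\end{cases}$$

*Proof.* Theorem 3.3, applied to each realization, gives the inclusions "$\subset$". Theorems 4.2 and 4.3 give the reverse inclusions. For $\dim W\ge2$, note that every $v_y$ is orthogonal to some nonzero vector of $W$. □

## 5 Consequences for C-, M- and S-Type Stationarity

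Suppose that $S^h(\bar x)=\{(\bar y,\bar u)\}$, and put $v=\nabla F(\bar x,\bar y)$. Call $\bar x$ *convexly C-stationary* if $v$ has a multiplier $(\alpha,\beta,\gamma)$ in which $(\beta,\gamma)$ is a convex combination of finitely many pairs $(\beta^r,\gamma^r)$, each satisfying (2.2) and the sign rule (c).

In this situation the conclusions of [6, Theorems 4.1 and 4.4–4.7] all imply convex C-stationarity. We can now decide when this weakest version remains necessary without $(A_2)$.

**Corollary 5.1 (exact range of C-stationarity for analytic followers).** *Let the lower-level LICQ and the MPEC-LICQ hold.*

(i) *Suppose that $W_i\cap a_i^\perp=\{0\}$ for all $i\in\theta$. If the lower level is analytic and $\bar x$ is a local optimal solution with $S(\bar x)=\{\bar y\}$, then $\nabla F(\bar x,\bar y)$ has a multiplier with $\beta_i\ge0$ and $a_i^\top\gamma\ge0$ for all $i\in\theta$.*

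(ii) *Suppose that $W_i\cap a_i^\perp\ne\{0\}$ for some $i\in\theta$. Then there are a polynomial realization and an objective $F$ for which $S(\bar x)=\{\bar y\}$ and $\bar x$ is a strict local optimal solution that is not convexly C-stationary.*

*Proof.* In (i), either $\theta=\emptyset$, or $W=\{0\}$ and $\theta_0=\emptyset$. In both cases Theorem 3.3 gives the claim.

In (ii), we have $i\in\theta_0$ or $\dim W\ge1$. Let $\alpha=0$, $\beta_i=-1$, and $\beta_j=0$ for $j\ne i$. By the LICQ, choose $\gamma$ with $a_i^\top\gamma=1$ and $a_j^\top\gamma=0$ for $j\in I\setminus\{i\}$. Define $v$ by (2.1) and (2.2). Then $v\in P(\theta_0)$, and Theorem 4.2 provides the program. By the MPEC-LICQ, $(\alpha,\beta,\gamma)$ is its only multiplier.

Every solution $(\beta',\gamma')$ of (2.2) satisfies

$$v_y^\top\gamma'+\gamma'^\top Q\gamma'=-\sum_{j\in\theta}\beta'_j\,a_j^\top\gamma'.$$

The left side is convex in $\gamma'$. It is nonpositive for pairs satisfying (c), and hence for their convex combinations. At $(\beta,\gamma)$ it equals $1$. □

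Thus, for analytic followers under the two linear independence conditions, with a unique reaction at $\bar x$ and $\theta\ne\emptyset$, C-stationarity is never the sharp condition. Either a strictly stronger condition holds, or C-stationarity is not necessary. For smooth followers even the multiplier equations can be lost.

**Corollary 5.2 (smooth programs without multipliers).** *Let the lower-level LICQ hold. Suppose that $\dim W\ge2$, or that $\dim W=1$ and $n\ge|\theta|+|I_G|+2$. Then there are a $C^\infty$ realization and a polynomial $F$ such that $\bar x$ is a strict local optimal solution, $S(\bar x)=\{\bar y\}$, and $\nabla F(\bar x,\bar y)$ has no multiplier.*

*Proof.* By (2.1)–(2.3), the vectors having a multiplier lie in a subspace of $\mathbb R^n\times W^\perp$ of dimension at most

$$|I_G|+|I|+m-|\nu|=m+|\theta|+|I_G|.$$

With a unique reaction, Theorem 4.3 realizes all of $\mathbb R^n\times\mathbb R^m$ in the first case and a subspace of dimension $n+m-1$ in the second. □

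In the following examples $X=\mathbb R^n$, $p=1$, $\bar x=0$ and $\bar u=0$.

**Example 5.3 (convex quadratic data without C-stationarity).** Let $n=m=2$ and

$$F=y_1^2-x_2,\qquad f=\tfrac12(y_2-x_2)^2-x_1y_1,\qquad g=y_1^2-y_2.$$

Reactions exist by coercivity on the feasible set, and $S(0)=\{0\}$. If $g<0$ at a reaction, then $x_1=0$ and $y_1$ can be increased until $g=0$. At a reaction with $g=0$, the KKT system gives $F=y_2-x_2=u\ge0$. Hence $\bar x=0$ is a global optimal solution.

Both linear independence conditions hold, $W=\{0\}$, and $\theta_0=\{1\}$. The unique multiplier is $\beta=-1$, $\gamma=(0,-1)$, and $a_1^\top\gamma=1$. By the last step in the proof of Corollary 5.1, $\bar x$ is not convexly C-stationary. Of the hypotheses of [6, Theorems 4.1, 4.4 and 4.5], only $(A_2)$ fails.

**Example 5.4 (a segment of reactions).** Let $n=m=1$, $F=y^2-xy$, $f=xy$ and $g=y^2-1$. Then $\varphi_p(x)=1+|x|$ and $S(0)=[-1,1]$. By Proposition 2.4, Theorems 4.1–4.7 of [6] do not apply. Theorem 3.3 applies at both endpoints. At $\bar y=1$ we have $W=\{0\}$, $\theta_0=\emptyset$, $\theta_1=\{1\}$, $\beta=-1$ and $a_1^\top\gamma=2$.

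**Example 5.5 (the signs in S-stationarity).** Let $n=m=1$, $F=2y-x$, $f=\frac12(y-x)^2$ and $g=-y$. Then $S(x)=\{\max\{x,0\}\}$ and $\varphi_p(x)=|x|$. The MPEC-LICQ and the conditions of Proposition 2.4 hold. The multiplier has $\beta=a_1^\top\gamma=1$, in agreement with Corollary 5.1(i).

The S-type conditions of [6] require $\beta\le0$ and $a_1^\top\gamma=-\gamma\le0$. This is incompatible with (2.2), which reads $2-\beta+\gamma=0$. So Theorem 4.6 of the preprint [6], and Theorem 4.7 under its first two sets of assumptions, do not hold with the signs printed there.

**Example 5.6 (the MPEC-LICQ cannot be replaced by $(A_1^c)$).** Let $n=m=2$ and

$$F=y_1^2-x_2,\qquad f=\tfrac12(y_2-x_2^2)^2-x_1y_1,\qquad g=y_1^4-y_2.$$

As in Example 5.3, $S(0)=\{0\}$ and every $S(x)$ contains a point with $g=0$. At that point $y_1^4=y_2=x_2^2+u\ge x_2^2$, so $F\ge0$. Thus $\bar x=0$ is a global optimal solution.

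The system in $(A_1^c)$ reads $\gamma_1=0$, $\beta=\gamma_2$, $-\beta\gamma_2\ge0$, so $(A_1^c)$ holds. The lower-level LICQ holds as well. However, the $x_2$-component of (2.1) is $-1=0$, so this polynomial program has no multiplier.

## 6 Concluding Remarks

For convex lower levels satisfying the lower-level LICQ and the MPEC-LICQ, Theorem 4.4 gives the strongest condition on the leader's gradient at an extreme reaction that can be stated through the follower's derivatives up to order two. With a unique reaction at the solution, removing $(A_2)$ preserves the multiplier equations and the signs of $a_i^\top\gamma$ if the follower is analytic or $W=\{0\}$. The signs of $\beta_i$ survive exactly to the extent given by (2.4). For smooth followers with $W\ne\{0\}$, at most one linear equation survives.

When $S(\bar x)$ is not a singleton, our sharpness statements concern one prescribed extreme reaction. They do not exclude conditions that couple several reactions. We have not treated the lower-level value function approach of [6, Section 3], or the variant mentioned in [6, Section 6] that keeps $(A_2)$ and weakens $(A_1)$ to calmness. Example 5.6 shows that a description without the MPEC-LICQ must take a different form, even for polynomial data.
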